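# Scheduling Long Sessions against Uncorrelated Service Durations: Bailey's Rule and the Break

Claude

*Autonomous unpublished manuscript*

## Abstract

Kong, Lee, Teo & Zheng proposed to schedule $n$ patients against the worst nonnegative service distribution with given means and covariances. They derived a copositive program, solved a semidefinite relaxation of it, and observed a "Bailey's rule + break" pattern numerically. We solve their model asymptotically in $n$ for uncorrelated durations. We assume that the means and standard deviations are bounded above and below, that the standard deviations have bounded total variation along the session, and that the session length and the unit overtime cost are of order $n$.

Up to an additive error $O(n^{3/2}\ln\ln n)$, the model reduces to a second-order cone program with $O(\ln^2n)$ variables. If the session is no longer than the mean workload and overtime costs at least $n/(e-1)$ times as much as waiting, we obtain an asymptotically optimal schedule in closed form, and we prove that the semidefinite relaxation is asymptotically exact. This schedule bunches the first arrivals and inserts a break where the variance drops between patient classes. When the overtime cost exceeds the threshold by a fixed factor, every near-optimal schedule has the same profile on average. We also obtain asymptotic results on sequencing, and a counterpart of Kingman's bound for uncorrelated durations that is sharp in heavy traffic.

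## 1 Introduction

A clinic can estimate the mean and variance of its consultation times from a few days of records. It can also check whether the consultation times are correlated. Their joint distribution over a whole session is far harder to learn. It is therefore attractive to design the appointment system from two moments alone.

Kong et al. (2013) formulated this design problem as a min-max problem and converted it into a copositive program. Their experiments, which used a semidefinite (SDP) relaxation and data from an eye clinic, produced a distinctive schedule. The first few patients come almost together, as in the rule of Bailey (1952), and a break separates the highly variable patients from the less variable ones who follow. The robust schedules also performed well in simulations under standard distributions.

These findings were numerical, and they leave three questions. What is the optimal robust schedule, and why does it contain a break? Does the relaxation find it? And do two moments really determine the performance of the system?

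### 1.1 Contributions

We answer these questions for long sessions with uncorrelated durations, whose means $\mu_i$ and standard deviations $\sigma_i$ are bounded above and below. Waiting costs $1$ per unit time and overtime costs $w$. The first two results assume that $(\sigma_i)$ has bounded total variation, as it does when a fixed number of patient classes are seen one after another.

First, when $w$ and the session length are of order $n$, we reduce the copositive model to a second-order cone program with $O(\ln^2 n)$ variables, with additive error $O(n^{3/2}\ln\ln n)$ (Theorem 1). The reduction shows that worst case service durations act like *late arrivals*. A stretch of slightly short consultations leaves the doctor idle, and the missing work returns immediately afterwards.

Second, suppose also that the session is no longer than the mean workload and that $w\ge n/(e-1)$. It is then asymptotically optimal to book patient $i$ at time

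$$
\mu_1+\dots+\mu_{i-1}-\frac{\ln n}{4\pi}\,\sigma_i\sqrt{n+1-i+w},
$$

adjusted to respect the order of the patients and the two ends of the session (Theorem 2). This formula contains both Bailey's rule and the break. In the same regime the SDP relaxation is asymptotically exact. When $w$ exceeds the threshold by a fixed factor, every near-optimal schedule follows the formula on average.

Third, two moments do not determine the performance. In the last case, with the session length equal to the mean workload, the optimal robust schedule loses a factor of order at least $\ln n$ under every independent distribution (Corollary 1). For identical patients and equal slots slightly longer than the mean, the worst case average wait grows like $\ln n$, and we find its coefficient in heavy traffic (Theorem 3).

Finally, let the session length equal the mean workload. The smallest-variance-first sequence is then asymptotically optimal in the closed form regime. When each slot equals the mean duration, it is asymptotically optimal for every overtime cost (Theorem 4).

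## 2 Literature Review

For a known distribution, the scheduling problem can be treated by stochastic programming or discrete convexity (cf. Denton & Gupta (2003), Begen & Queyranne (2011)). Long sessions with independent durations were analyzed by Armony et al. (2019), and de Kemp et al. (2021) proved guarantees for the smallest-variance-first rule under independence.

The cross moment model of Kong et al. (2013) rests on the completely positive formulation of Natarajan et al. (2011). Later work gained tractability by discarding covariance information. Mak et al. (2015) keep only marginal moments, and obtain a second-order cone program together with conditions under which ordering by variance is optimal. Padmanabhan et al. (2021) keep the covariances within disjoint pairs of patients. We borrow the longest path device of Mak et al., but apply it to arrival delays. We know of no earlier asymptotic solution of the model with all covariances prescribed.

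The logarithm in our formulas comes from the maximal inequality for orthogonal sums of Rademacher (1922) and Menshov (1923). We use it through the square root factorization of the summation matrix (cf. Bennett (1977)). Our lower bounds adapt Menshov's idea of a logarithmic peak at a random location, which Narayanan (2018) used to build pairwise independent walks of height $\sqrt n\ln n$ in order of magnitude. These results concern a single maximum. The scheduling problem requires all the running maxima at once, against a drift chosen by the planner.

The effect of dependence on queues has been studied by Toyoizumi et al. (1997) and Whitt & You (2018), among others. Our benchmark is the bound of Kingman (1962) for independent durations.

## 3 The Model

A single doctor serves $n$ punctual patients in order. A distribution of the durations $U$ is *feasible* if

$$
U\ge0,\qquad \mathbb EU=\mu,\qquad \operatorname{Cov}U=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2).
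$$

A *schedule* for a session of length $T$ is a vector $0=a_1\le\dots\le a_n\le a_{n+1}=T$, with slots $s_i=a_{i+1}-a_i$. The waiting times are $W_1=0$ and $W_{i+1}=(W_i+U_i-s_i)^+$, and $W_{n+1}$ is the overtime. With $w_1=\dots=w_n=1$ and $w_{n+1}=w\ge0$, define

$$
f(a,U)=\sum_{i=1}^{n+1}w_iW_i,\qquad Z(a)=\sup_{U\text{ feasible}}\mathbb Ef(a,U),\qquad Z^*=\min_aZ(a).
$$

**Assumptions.** Fix $c\in(0,1]$. Throughout, $c\le\mu_i,\sigma_i\le1/c$ and $T\ge cn$. Implied constants depend only on $c$, and $n$ is large in terms of $c$. We call the sequence *regular* if $\sum_i|\sigma_{i+1}-\sigma_i|\le1/c$.

**Notations.** The Euclidean norm is $|\cdot|$. Put

$$
\Lambda=\frac{\ln n}{2\pi},\qquad r=\sqrt n\ln\ln n,\qquad M_i=\sum_{j<i}\mu_j,\qquad S_i=\sum_{j<i}(U_j-\mu_j),\qquad d_i=a_i-M_i .
$$

The recursion for the waiting times gives

$$
W_i=S_i-d_i+\max_{j\le i}v_j,\qquad\text{where } v_j=d_j-S_j=a_j-\sum_{l<j}U_l. \tag{1}
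$$

Let $N=\max\{i\le n:M_i\le T\}$, so that $N\ge c^2n$. Define

$$
\omega_i=\sum_{j\ge i}w_j=n+1-i+w,\qquad \Omega=\omega_{N+1},\qquad \tau=(T-M_{n+1})^+,\qquad F=\sum_iw_i(M_i-T)^+ .
$$

Here $F$ is the cost that is unavoidable even with deterministic durations. Note that

$$
M_i-T=(M_i-T)^+-\tau\quad(i>N),\qquad T-M_i\ge\tau+c(N-i)\quad(i\le N). \tag{2}
$$

**The SDP relaxation.** Kong et al. write $f$ as the maximum of $\sum_iy_i(U_i-s_i)$ over flows $y,z\ge0$ satisfying

$$
z_j=w_j+y_j-y_{j-1}\quad(1\le j\le n+1),\qquad y_0=y_{n+1}=0. \tag{3}
$$

Their relaxation replaces the moment matrix of $(1,U,y,z)$ by a positive semidefinite matrix with nonnegative entries. We write its entries as $\tilde{\mathbb E}[y_iU_j]$, $\tilde{\mathbb E}[z_j]$, and so on, and extend $\tilde{\mathbb E}$ linearly. The entries involving only $(1,U)$ are prescribed. Their linear and squared flow constraints say that (3) may be substituted inside $\tilde{\mathbb E}$.

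Let $Z_{\rm sdp}(a)\ge Z(a)$ be the maximum of $\sum_i\tilde{\mathbb E}[y_i(U_i-s_i)]$, and let $Z^*_{\rm sdp}=\min_aZ_{\rm sdp}(a)$. The feasible matrices form a nonempty compact set, so this value agrees with that of the dual program which they solve.

## 4 Second-Order Cone Programming

### 4.1 Partial Sums under the Moment Conditions

Split $\{1,\dots,N\}$ into $K=\lceil\ln^2n\rceil$ consecutive blocks $I_1,\dots,I_K$ of size $b$ or $b+1$, where $b=\lfloor N/K\rfloor$. Let $k(j)$ be the block of patient $j$, with $k(N+1)=K$. Set

$$
\kappa_k=\Lambda\Big(\sum_{i\in I_k}\sigma_i^2\Big)^{1/2}=O(\sqrt n),\qquad \nu_k=\max_{i\in I_k}\sigma_i-\min_{i\in I_k}\sigma_i .
$$

For a regular sequence, $\sum_k\nu_k\le1/c$.

We need three lemmas, which are proved in Appendix I. The first limits how far the partial sums can dip within a block.

**Lemma 1** *There are deterministic vectors $\alpha_j,\beta_j$ of norm at most $1$, with $\beta_{N+1}=0$, sets $Q_j$ of at most $\sqrt n$ patients, and vectors $H_0,\dots,H_K$ depending linearly on $U-\mu$, such that*

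$$
-S_j=\langle\alpha_j,H_0\rangle+\langle\beta_j,H_{k(j)}\rangle+\sum_{i\in Q_j}(\mu_i-U_i),\qquad 1\le j\le N+1 .
$$

*Under the prescribed moments, $\mathbb E|H_0|^2=O(r^2)$ and $\mathbb E|H_k|^2\le\kappa_k^2$ for $k\ge1$.*

The second produces a dip whose location has a prescribed distribution.

**Lemma 2** *Let $p_1,\dots,p_q>0$ have sum at most $1$, and let $m\ge1$ be an integer with $m\max_ip_i\le1$. There are a random vector $\xi\in\mathbb R^q$ and a random index $J\in\{1,\dots,q+1\}$ such that, for all $i\le q$,*

$$
\Pr(J=i)=p_i,\quad \mathbb E\xi=0,\quad \operatorname{Cov}\xi\preceq I,\quad |\xi_i|\le2m\sqrt{p_i},\quad \mathbb E\xi_i^2\le2mp_i .
$$

*For every $\sigma\in\mathbb R_+^q$ and $l\le q$,*

$$
-\mathbb E\Big[\mathbf 1_{\{J\le l\}}\sum_{i<J}\sigma_i\xi_i\Big]\ge\frac{\ln m}{\pi}\sum_{i\le l}\sigma_i\sqrt{p_i}-4|\sigma|. \tag{4}
$$

*If $\sum_ip_i=1$, then $\sum_i\sqrt{p_i}\,\xi_i=0$.*

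The third restores the exact covariance matrix without violating nonnegativity.

**Lemma 3** *Fix $\eta\in(0,1]$ and let $n$ be large in terms of $\eta$. Let $\xi\in\mathbb R^n$ satisfy $\mathbb E\xi=0$, $\operatorname{Cov}\xi\preceq I$ and $\mathbb E\xi_i^2\le\ln^{-2}n$ for all $i$. Then there is a centered random vector $Y$ with covariance $I-\operatorname{Cov}\xi$ and $Y_i\ge-\eta$ for all $i$.*

Suppose in addition that $|\xi_i|\le c^2/2$ for all $i$. Take $\eta=c^2/2$, and take $Y$ independent of $\xi$. Then $U_i=\mu_i+\sigma_i(\xi_i+Y_i)$ is feasible. Since $f$ is convex in $U$, Jensen's inequality gives

$$
Z(a)\ge\mathbb Ef\big(a,(\mu_i+\sigma_i\xi_i)_i\big). \tag{5}
$$

In the body of the paper, Lemma 2 is always used with $m=\lfloor\sqrt n/\ln^4n\rfloor$, so that $(\ln m)/\pi=\Lambda-O(\ln\ln n)$. We set $\xi_i=0$ for $i>N$.

### 4.2 Second Stage Problem

Consider a system with deterministic service, in which block $k$ is booked at an offset $D_k$ from the mean times $M_i$ and suffers an arrival delay $h_k\ge0$. Define

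$$
R_0=0,\qquad R_k=\max\{R_{k-1},D_k+h_k\},\qquad \Psi(D,h)=b\sum_{k=1}^K(R_k-D_k)+\Omega(R_K-\tau)^+,
$$

$$
L(D)=\sup\big\{\mathbb E\Psi(D,h):\ h\ge0,\ \mathbb Eh_k^2\le\kappa_k^2\text{ for all }k\big\}.
$$

This problem has only marginal moment conditions. The next two propositions compare it with the cross moment problem.

**Proposition 1** *Let $a$ be a schedule, and let $D_k$ be the average of $d_i$ over $I_k$. If the sequence is regular, or if $d_1=\dots=d_N=0$, then*

$$
Z(a)\ge F+L(D)-O((n+w)r).
$$

**Proof.** Let $h$ be admissible for $L(D)$. The function $\Psi$ is $(n+w)$-Lipschitz in $h$ for the maximum norm, and $\mathbb E(h_k-K\kappa_k)^+\le\kappa_k/K$. At a cost of $O((n+w)\sqrt n)$, we may thus assume $h_k\le K\kappa_k$.

Apply Lemma 2 on each block, independently of the other blocks and of $h$, to obtain $(\xi^k,J_k)$. Use the uniform distribution on $I_k$ in the regular case, and probabilities proportional to $\sigma_i^2$ in the other case. In both cases $\mathbb Ed_{J_k}=D_k$, and (4) gives

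$$
-\mathbb E\sum_{i\in I_k,\ i<J_k}\sigma_i\xi_i^k\ge\kappa_k-\gamma_k,\qquad \gamma_k\ge0,\qquad|\gamma|=O(r).
$$

Indeed, $\gamma_k=O(\sqrt b\ln\ln n+\nu_k\sqrt b\ln n)$ in the regular case, and the second term is absent in the other case.

Set $\xi=(h_k/\kappa_k)\xi^k$ on $I_k$. Given $h$, the blocks are independent and centered, so $\operatorname{Cov}\xi\preceq I$. Since $p_i=O(K/n)$, we have $|\xi_i|=O(1/\ln n)$ and $\mathbb E\xi_i^2=O(n^{-1/2})$. By (5), we may compute with the durations $\mu_i+\sigma_i\xi_i$.

Let $\Delta=\max_kh_k\gamma_k/\kappa_k$, so that $\mathbb E\Delta\le|\gamma|$. Then

$$
\mathbb E[S_i\mid h]=0,\qquad \mathbb E[v_{J_k}\mid h]\ge D_k+h_k-\Delta,\qquad v_1=0 .
$$

For $i\in I_k$, (1) therefore gives $\mathbb E[W_i\mid h]\ge R_{k-1}-\Delta-d_i$. As waiting times are nonnegative,

$$
\sum_{i\in I_k}\mathbb E[W_i\mid h]\ge b(R_{k-1}-D_k-\Delta)^+\ge b(R_k-D_k-h_k-\Delta).
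$$

For $i>N$, the bound $a_i\le T$ and (2) give

$$
\mathbb E[W_i\mid h]\ge(R_K-\Delta+M_i-T)^+\ge(M_i-T)^++(R_K-\tau)^+-\Delta .
$$

Add these inequalities with their weights, and use $b\sum_k\mathbb Eh_k=O(n^{3/2})$. ∎

For the converse, associate with $D\in\mathbb R^K$ the schedule $a(D)$ given by

$$
a_1=0,\qquad a_i=\min\Big\{T,\ \max_{j\le i}\,(M_j+D_{k(j)})^+\Big\}\quad(2\le i\le N),\qquad a_i=T\quad(i>N).
$$

**Proposition 2** *For every sequence and every $D$,*

$$
Z(a(D))\le F+\Big(1+\frac1b\Big)L(D)+\sum_{i\le N}(M_i+D_{k(i)}-T)^++O((n+w)r).
$$

**Proof.** For feasible $U$, put $h_k=|H_k|$ and $\Delta=|H_0|+\sqrt n/c$. By Lemma 1, $h$ is admissible and $\mathbb E\Delta=O(r)$. Since $U\ge0$, we also have $-S_j\le h_{k(j)}+\Delta$ for $j\le N$, and $-S_{N+1}\le\Delta$.

If $j\le N$, then either $a_j=0$ or $a_j\le M_l+D_{k(l)}$ for some $l\le j$. Using $U\ge0$ again, either $v_j\le0$ or $v_j\le D_{k(l)}-S_l$. Hence $v_j\le R_{k(j)}+\Delta$. If $j>N$, then $v_j\le\tau-S_{N+1}\le\tau+\Delta$.

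Substituting in (1), we obtain

$$
W_i\le S_i+\Delta+R_{k(i)}-D_{k(i)}+(M_i+D_{k(i)}-T)^+\qquad(2\le i\le N),
$$

$$
W_i\le S_i+\Delta+(M_i-T)^++(R_K-\tau)^+\qquad(i>N).
$$

Take expectations and sum, noting that $W_1=0$, $R_k\ge D_k$ and $|I_k|\le b+1$. ∎

### 4.3 First Stage Problem

Put $x_k=(K+1-k)b+\Omega$ for $1\le k\le K+1$, with $x_0=x_1$ and $x_{K+2}=0$. Set $D_0=h_0=h_{K+1}=0$ and $D_{K+1}=\tau$. Give each arc $(k,l)$, $k<l$, the length $(x_k-x_l)(D_k+h_k)$. A longest path from $0$ to $K+2$ follows the successive records of $D_k+h_k$, and its length is $\Psi+b\sum_{k=1}^KD_k+\Omega\tau$.

The moment constraints in $L(D)$ hold strictly at $h=0$, so Lagrangian duality is exact. The multipliers are positive because $\Psi$ is unbounded in each $h_k$. Write them as $1/(4\lambda_k)$. Maximizing over $h$ along a path changes the arc lengths to $(x_k-x_l)D_k+(x_k-x_l)^2\lambda_k$. Hence

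$$
\begin{aligned}
L(D)=\min_{\lambda,\Phi}\quad&\Phi_0-b\sum_{k=1}^KD_k-\Omega\tau+\sum_{k=1}^K\frac{\kappa_k^2}{4\lambda_k}\\
\text{s.t.}\quad&\Phi_k-\Phi_l\ge(x_k-x_l)D_k+(x_k-x_l)^2\lambda_k,\qquad0\le k<l\le K+2,\\
&\Phi_{K+2}=\lambda_0=\lambda_{K+1}=0,\qquad\lambda_1,\dots,\lambda_K>0 .
\end{aligned}\tag{6}
$$

Minimizing over $D$ as well gives a second-order cone program with $O(\ln^2n)$ variables. Let $L^*$ be its value.

**Theorem 1** *Suppose that the sequence is regular, $w\le n/c$ and $\Omega\ge cn$. Then $L$ has a minimizer, and for every minimizer $D^*$, both $Z^*$ and $Z(a(D^*))$ equal*

$$
F+L^*+O(n^{3/2}\ln\ln n).
$$

*If $T\le M_{n+1}$, then $L^*$ is of order $n^{3/2}\ln n$, so the relative error is $O(\ln\ln n/\ln n)$.*

**Proof.** The function $L$ is finite and convex. For every $k$,

$$
L(D)\ge\Psi(D,0)\ge b(-D_k)^++\Omega(D_k-\tau)^+ .
$$

Thus a minimizer exists. Also $L^*\le L(0)\le(n+w)|\kappa|=O(n^{3/2}\ln n)$, and therefore $D_k^*\le\tau+O(\sqrt n\ln n)$. By (2), the sum in Proposition 2 is $O(n\ln^2n)$. Propositions 1 and 2 now give the formula.

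If $\tau=0$, take $h_k=\kappa_k\sqrt K$ on the $k$th of $K$ equally likely disjoint events, and $h_k=0$ otherwise. Then $\mathbb ER_K\ge K^{-1}\sum_k(D_k+\kappa_k\sqrt K)$. Since $\Psi\ge b\sum_k(-D_k)^++\Omega R_K$, we get $L^*\ge\min\{bK,\Omega\}\sum_k\kappa_k/\sqrt K$, which has the stated order. ∎

## 5 Model Analysis

### 5.1 Structure of Optimal Schedules

In this subsection the session is congested and late work is costly:

$$
T\le M_{n+1},\qquad w\le n/c,\qquad\Omega\ge(n+w)/e. \tag{7}
$$

The last condition holds whenever $w\ge n/(e-1)\approx0.58\,n$. For $i\le N$, define

$$
A_i=\frac{\Lambda}{2}\,\sigma_i\sqrt{\omega_i},\qquad a_i^\circ=\max_{j\le i}\,(M_j-A_j)^+ .
$$

Put $a_i^\circ=T$ for $i>N$, and let $A=\sum_{i\le N}A_i$. The quantity $A$ is of order $n^{3/2}\ln n$.

We show first that every departure from the offsets $-A_i$ is penalized.

**Proposition 3** *Assume (7), and let $0\le t<1$ satisfy $(1+t)^2\ln((n+w)/\Omega)\le1$. For every sequence and every schedule,*

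$$
Z(a)\ge F+(2-t^2)A+t\sum_{i\le N}|d_i+A_i|-O(nr).
$$

**Proof.** For $i\le N$, put $u_i=t\operatorname{sign}(d_i+A_i)$ and $p_i=(1+u_i)^2/\omega_i$. Since $1/\omega_i\le\ln(\omega_i/\omega_{i+1})$, the $p_i$ sum to at most $1$. They are $O(1/n)$, so Lemma 2 and (5) apply.

With $l=\min\{i,N\}$, the maximum in (1) is at least $\mathbf 1_{\{J\le l\}}(d_J-S_J)$. Apply (4), sum with the weights $w_i$, and use $-d_i\ge M_i-T$ for $i>N$. This gives

$$
Z(a)\ge F+\sum_{i\le N}\Big[(p_i\omega_i-1)d_i+\Lambda\sigma_i\omega_i\sqrt{p_i}\Big]-O(nr).
$$

The term in brackets equals

$$
(2u_i+u_i^2)d_i+2(1+u_i)A_i=(2-u_i^2)A_i+(2u_i+u_i^2)(d_i+A_i),
$$

which is at least $(2-t^2)A_i+t|d_i+A_i|$. ∎

The matching upper bound can be certified inside the SDP relaxation.

**Proposition 4** *Under (7), for a regular sequence, $Z_{\rm sdp}(a^\circ)\le F+2A+O(nr)$.*

**Proof.** Since $U_i-s_i=v_i-v_{i+1}$, summation by parts and (3) turn the objective into

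$$
\sum_j\tilde{\mathbb E}[z_jv_j]-\sum_jw_jd_j .
$$

For $a^\circ$ we have $-\sum_jw_jd_j\le F+A$. It remains to bound the first sum by $A+O(nr)$.

**Step 1: removing the adjustments.** If $a_j^\circ=0$, then $\tilde{\mathbb E}[z_jv_j]\le0$, and we discard this term. Assign every other $j\le N$ to an index $l\le j$ with $a_j^\circ=M_l-A_l$. Assign every $j>N$ to $l=N+1$, and put $A_{N+1}=0$. Let $\hat z_l$ be the sum of the $z_j$ assigned to $l$. Since $\tilde{\mathbb E}[z_jU_i]\ge0$, $\tilde{\mathbb E}[z_j]\ge0$ and $T\le M_{N+1}$,

$$
\sum_j\tilde{\mathbb E}[z_jv_j]\le\sum_{l\le N+1}\tilde{\mathbb E}[\hat z_l(-A_l-S_l)]. \tag{8}
$$

**Step 2: two valid inequalities.** By (3), $\omega_i=y_{i-1}+\sum_{j\ge i}z_j$. Let $\zeta$ be a sum of distinct $z_j$ with $j\ge i$. Nonnegativity of the matrix entries gives

$$
\tilde{\mathbb E}[\zeta^2]\le\omega_i\tilde{\mathbb E}[\zeta]\le\omega_i^2. \tag{9}
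$$

Next, let $\beta_l$ be vectors of norm at most $1$, and let $H$ be linear in $U-\mu$. Positive semidefiniteness gives the Cauchy–Schwarz inequality. Moreover, $\langle\beta_l,\beta_{l'}\rangle\tilde{\mathbb E}[\hat z_l\hat z_{l'}]\le\tilde{\mathbb E}[\hat z_l\hat z_{l'}]$. Hence, for sums over any set of indices,

$$
\sum_l\tilde{\mathbb E}[\hat z_l\langle\beta_l,H\rangle]\le\Big(\tilde{\mathbb E}\Big[\Big(\sum_l\hat z_l\Big)^2\Big]\ \mathbb E|H|^2\Big)^{1/2}. \tag{10}
$$

**Step 3: the estimate.** Substitute Lemma 1 in (8). The terms indexed by the sets $Q_l$ contribute at most $(n+w)\sqrt n/c$, because $\tilde{\mathbb E}[\hat z_lU_i]\ge0$. The terms with $H_0$ contribute $O(nr)$, by (9) and (10).

For block $k$, let $i_k$ be its first patient, let $\underline A_k=\min_{l\in I_k}A_l$, and let $\theta=\sum_{l\in I_k}\tilde{\mathbb E}[\hat z_l]$. By (9) and (10), the remaining terms of this block sum to at most

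$$
\kappa_k\sqrt{\omega_{i_k}\theta}-\underline A_k\theta\le\frac{\kappa_k^2\omega_{i_k}}{4\underline A_k}=\sum_{i\in I_k}A_i\cdot\frac{A_i}{\underline A_k}\cdot\frac{\omega_{i_k}}{\omega_i}=\big(1+O(\nu_k+1/K)\big)\sum_{i\in I_k}A_i .
$$

The last step uses $\omega_i\ge n/e$. By regularity, the sum over $k$ is $A+O(b\sqrt n\ln n)=A+O(nr)$. ∎

Together, the two propositions give our main result.

**Theorem 2** *Assume (7), and let the sequence be regular.*

*(a) Each of $Z^*$, $Z^*_{\rm sdp}$ and $Z(a^\circ)$ equals*

$$
F+\frac{\ln n}{2\pi}\sum_{i\le N}\sigma_i\sqrt{n+1-i+w}+O(n^{3/2}\ln\ln n).
$$

*The same holds for $Z(a)$ at every minimizer $a$ of $Z_{\rm sdp}$.*

*(b) Suppose further that $\Omega\ge(1/e+c)(n+w)$, and let $\ln\ln n/\ln n\le\varepsilon\le1$. Every schedule with $Z(a)\le Z^*+\varepsilon n^{3/2}\ln n$ satisfies*

$$
\sum_{i\le N}\big|a_i-(M_i-A_i)\big|=O(\sqrt\varepsilon)\,A .
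$$

**Proof.** Part (a) follows from $Z\le Z_{\rm sdp}$, Proposition 4, and Proposition 3 with $t=0$. For (b), Proposition 3 allows $t=c'\sqrt\varepsilon$ for some $c'>0$ depending only on $c$. Together with (a), it gives $t\sum_{i\le N}|d_i+A_i|=O(\varepsilon A)$. ∎

**Remark 1** Suppose that the first $N$ patients form a fixed number of classes, each of size proportional to $n$, seen in decreasing order of variance. Then $a^\circ$ has the following form.

- The first $\Theta(\sqrt n\ln n)$ patients arrive at time zero. This is Bailey's rule.
- After that, the slots inside a class have length $\mu_i+O(\ln n/\sqrt n)$.
- If the standard deviation drops from $\sigma$ to $\sigma'$ after patient $i$, that slot is longer by a break of $\frac{\ln n}{4\pi}(\sigma-\sigma')\sqrt{\omega_i}$.
- Patient $N$ receives a long slot, and any remaining patients arrive at time $T$.

The initial group and the long last slot both grow with $w$, as in the experiments of Kong et al. Under the hypothesis of part (b), an optimal schedule might spread the initial bunching or a break over $o(n)$ slots, but it cannot omit them.

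### 5.2 Comparison with Independent Durations

Half of the worst case cost $2A$ is paid in advance, by calling the patients early. This is expensive when the durations turn out to be independent.

**Corollary 1** *Under the hypotheses of Theorem 2(b), let $T=M_{n+1}$. Every minimizer of $Z$ or $Z_{\rm sdp}$ has expected cost at least $(1-o(1))A$, which is of order $n^{3/2}\ln n$, under every feasible distribution. If the durations are independent, the schedule $a_i=M_i$ has expected cost $O(n^{3/2})$.*

**Proof.** By (1), $\mathbb EW_i\ge-d_i$, and Theorem 2 gives $-\sum_{i\le n}d_i=(1+o(1))A$. For independent durations and $d=0$, Doob's inequality gives $\mathbb EW_i=O(\sqrt n)$. ∎

A logarithmic gap persists when every slot has a little spare capacity. Take identical patients and slots of length $\mu+\delta$. Under independence, Kingman's bound gives $\mathbb EW_i\le\sigma^2/(2\delta)$ for all $i$.

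**Theorem 3** *Fix $\mu,\sigma>0$. Let $\mu_i=\mu$, $\sigma_i=\sigma$, $s_i=\mu+\delta$ and $w=1$. As $\delta\downarrow0$, both $\liminf_{n\to\infty}Z(a)/(n\ln n)$ and $\limsup_{n\to\infty}Z(a)/(n\ln n)$ equal*

$$
(1+o(1))\,\frac{\sigma^2}{2\delta}\cdot\frac{\ln(1/\delta)}{\pi^2}.
$$

The proof is given in Appendix II.

### 5.3 Extension to Locally Correlated Durations

**Proposition 5** *Suppose that the prescribed covariance matrix is $BB^T$, where $B$ is invertible, $0\le B_{il}\le1/c$, and $B_{il}=0$ for $|i-l|>1/c$. Define $\sigma_l=\sum_iB_{il}$. Then Theorems 1 and 2 hold, with their assumptions and conclusions stated for these $\sigma_l$.*

**Proof.** The vector $\zeta=B^{-1}(U-\mu)$ has identity covariance. We have $S_j=\sum_{l<j}\sigma_l\zeta_l+\rho_j$, where $\rho_j$ involves $O(1)$ coordinates of $\zeta$ with bounded coefficients. In the proof of Lemma 1, factorize the sums of the $\sigma_l\zeta_l$. Append to $H_0$ the $O(\sqrt n)$ values $-\rho_j$ at the starts of the cells and at $N+1$. After rescaling $H_0$ by $\sqrt2$, the lemma holds as stated, and so do both upper bounds.

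For the lower bounds, take $U=\mu+B(\xi+Y)$ with $\eta=c^3/6$. This is feasible, since $\max_i|\xi_i|=o(1)$ and the row sums of $B$ are at most $3/c^2$. The partial sums of $B\xi$ and of $(\sigma_i\xi_i)_i$ differ by $O(1)$, so (5) holds with an additional error $O(n)$. ∎

## 6 Sequencing Problem

Kong et al. showed that the smallest-variance-first (SVF) rule need not be optimal. In their working paper they conjectured that a U-shaped sequence is optimal when $s_i=\mu_i$ and overtime is sufficiently costly. We do not decide this conjecture for a fixed $n$. We show that in the cross moment model, no sequence improves on SVF at leading order, however large the overtime cost.

**Theorem 4** *Let the durations be uncorrelated and let $T=M_{n+1}$. The worst case cost of SVF is within a factor $1+O(\ln\ln n/\ln n)$ of that of the best sequence in each of the following cases:*

*(a) the schedule is optimized for each sequence, and $n/(e-1)\le w\le n/c$;*

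*(b) the schedule is $s_i=\mu_i$, and $w\ge0$ is arbitrary.*

**Proof.** Here $N=n$ and $F=\tau=0$. The blocks and the numbers $x_k$ do not depend on the sequence.

(a) By Proposition 3, every sequence costs at least $\Lambda\sum_i\sigma_i\sqrt{\omega_i}-O(nr)$. Since $\omega_i$ decreases, SVF minimizes this sum. The SVF sequence is regular, so it attains the bound by Theorem 2.

(b) By Propositions 1 and 2, every sequence costs $L(0)+O((n+w)r)$. The disjoint events in the proof of Theorem 1 give $L(0)\ge\sum_kx_k\kappa_k/\sqrt K$, which is of order $(n+w)\sqrt n\ln n$. It therefore suffices to compare the values of $L(0)$. By (6),

$$
L(0)=\min_{\lambda>0}\Big\{\sum_k\frac{\kappa_k^2}{4\lambda_k}+\Pi(\lambda)\Big\},\qquad\Pi(\lambda)=\max\sum_{j=1}^p\lambda_{k_j}(x_{k_j}-x_{k_{j+1}})^2 .
$$

The maximum is over chains $1\le k_1<\dots<k_p\le K$, with $k_{p+1}=K+2$.

Let $\lambda^*$ be the nondecreasing rearrangement of $\lambda$. We claim that $\Pi(\lambda^*)\le\Pi(\lambda)$. Let $\phi(k)$ be the first index with $\lambda_{\phi(k)}\ge\lambda_k^*$. Then $\phi$ is nondecreasing and $\phi(k)\le k$. Given a chain, maximize the convex function $\sum_j\lambda^*_{k_j}(t_j-t_{j+1})^2$ over the polytope

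$$
t_1\ge\dots\ge t_p\ge t_{p+1}=0,\qquad t_j\le x_{\phi(k_j)}\quad(j\le p).
$$

This polytope contains the point $t_j=x_{k_j}$, and the maximum is attained at a vertex. At a vertex, each maximal group of equal positive coordinates meets an upper bound. The bounds are nonincreasing in $j$, so the last coordinate of the group meets its own bound. Thus $t_j>t_{j+1}$ implies $t_j=x_{\phi(k_j)}$. The indices $\phi(k_j)$ for such $j$ form a chain, whose value under $\lambda$ is at least the value at the vertex. This proves the claim.

Now take any sequence and its optimal $\lambda$. Keep $b$ patients from each block. The rearrangement inequality gives $\sum_k\kappa_k^2/\lambda_k\ge\Lambda^2\sum_kV_k/\lambda_k^*$, where $V_k$ is the sum of the variances ranked $(k-1)b+1,\dots,kb$ in increasing order. The total variance in block $k$ of SVF is at most $V_k+O(K)$. Using $\lambda^*$ for SVF, we conclude that its value of $L(0)$ is at most $1+O(K/b)$ times that of the given sequence. ∎

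## 7 Conclusion

In a long session, the worst uncorrelated service durations act like arrival delays with known second moments. Under congestion and costly overtime, the planner's asymptotically best reply is to call each patient early by an amount proportional to $\sigma_i\sqrt{\omega_i}$. Bailey's rule builds up this lead at the start of the session, and the break releases part of it when the variance drops.

The relative error $\ln\ln n/\ln n$ decays slowly. Our results thus explain the shapes observed with a few dozen patients, but give no numerical guarantee at that size. We also leave open the accuracy of the SDP relaxation outside (7).

## Appendix I. Proofs of the Lemmas

**Proof of Lemma 1.** Let $C$ be the lower triangular $q\times q$ matrix with entries $C_{jl}=\binom{2(j-l)}{j-l}4^{-(j-l)}$. These are the Taylor coefficients of $(1-x)^{-1/2}$, so $C^2$ is the summation matrix. Since $\binom{2l}{l}4^{-l}\le(\pi l)^{-1/2}$ for $l\ge1$, every row and column of $C$ has squared norm at most $G_q=1+(1+\ln q)/\pi$. For centered uncorrelated $X_1,\dots,X_q$, it follows that

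$$
-\sum_{l\le j}X_l=\big\langle G_q^{-1/2}C_{j\cdot},\,-G_q^{1/2}CX\big\rangle,\qquad\mathbb E\big|G_q^{1/2}CX\big|^2\le G_q^2\sum_l\operatorname{Var}X_l .
$$

Apply this to the $K$ block sums of $U-\mu$ to obtain $H_0$, noting that $G_K=O(\ln\ln n)$. Next, cut each block into cells of $\lceil\sqrt n\rceil$ patients, with the last cell possibly shorter. Apply the identity to the cell sums of block $k$ to obtain $H_k$. A block has $q\le2\sqrt n/K$ cells, so $G_q\le\Lambda$ for large $n$.

The sum $S_j$ consists of complete blocks, complete cells of the current block, and at most $\sqrt n$ further patients, who form $Q_j$. The sum $S_{N+1}$ consists of complete blocks only. ∎

**Proof of Lemma 2.** Let $g(t)=\sum_{u=1}^m\cos(2\pi ut)/u$. Then $g(0)\ge\ln m$, $|g'|\le2\pi m$ and $\int_0^1g^2\le1$. The function $g'/\pi$ has $2m$ nonzero Fourier coefficients, each of modulus $1$.

Put $t_i=p_1+\dots+p_i$, and let $\Theta$ be uniform on $[0,1)$. Set $J=i$ if $t_{i-1}\le\Theta<t_i$, and $J=q+1$ if $\Theta\ge t_q$. Define

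$$
\xi_i=\frac{g(t_{i-1}-\Theta)-g(t_i-\Theta)}{\pi\sqrt{p_i}}=-\frac1{\pi\sqrt{p_i}}\int_{t_{i-1}}^{t_i}g'(t-\Theta)\,dt .
$$

The mean, the pointwise bound and the last assertion of the lemma follow directly. Cauchy–Schwarz gives $\mathbb E\xi_i^2\le p_i\int_0^1(g'/\pi)^2=2mp_i$. For $x\in\mathbb R^q$, the variable $\sum_ix_i\xi_i$ is the convolution of $g'/\pi$ with a step function of $L^2$ norm $|x|$. By Parseval's identity its variance is at most $|x|^2$, so $\operatorname{Cov}\xi\preceq I$.

Integration over $0\le\Theta<t_i$ gives

$$
\pi\sqrt{p_i}\;\mathbb E[\xi_i\mathbf 1_{\{J\le i\}}]=\int_{-p_i}^0g-\int_{t_{i-1}}^{t_i}g\ \ge\ p_i(\ln m-2\pi)-\Big(p_i\int_{t_{i-1}}^{t_i}g^2\Big)^{1/2}.
$$

By Cauchy–Schwarz,

$$
\sum_{i\le l}\sigma_i\mathbb E[\xi_i\mathbf 1_{\{J\le i\}}]\ge\frac{\ln m}\pi\sum_{i\le l}\sigma_i\sqrt{p_i}-3|\sigma| .
$$

Finally,

$$
-\mathbf 1_{\{J\le l\}}\sum_{i<J}\sigma_i\xi_i=\sum_{i\le l}\sigma_i\xi_i\mathbf 1_{\{J\le i\}}-\mathbf 1_{\{J\le l\}}\sum_{i\le l}\sigma_i\xi_i .
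$$

The last term has expected absolute value at most $|\sigma|$, which proves (4). ∎

**Proof of Lemma 3.** Let $\Gamma=\operatorname{Cov}\xi$ and $P=I-(I-\Gamma)^{1/2}$. Since $P^2\preceq\Gamma$, each row of $P$ has norm at most $1/\ln n$.

Choose a prime $p\in(n,2n]$. Let $\chi$ be the two-valued function on $\mathbb Z_p$ with mean $0$ and variance $1$ that is positive on a fixed set of $\lfloor\eta^2p/5\rfloor$ points. Then $\chi\ge-\eta/2$, and $|\chi|$ is bounded in terms of $\eta$. Using the standard affine construction (cf. Joffe (1974)), put

$$
\zeta_i=\chi(u_i+\alpha i+\beta),\qquad u\in\mathbb Z_p^n,\quad\alpha,\beta\in\mathbb Z_p .
$$

For fixed $(\alpha,\beta)$ and uniform $u$, the $\zeta_i$ are independent. Hoeffding's inequality gives $\Pr(|(P\zeta)_i|>\eta/2)\le2\exp(-c_\eta\ln^2n)$ with $c_\eta>0$. There are only $np^2$ triples $(i,\alpha,\beta)$, so some $u$ makes $|(P\zeta)_i|\le\eta/2$ for all of them.

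Fix this $u$, and draw $(\alpha,\beta)$ uniformly. The $\zeta_i$ are now pairwise independent, with mean $0$ and variance $1$. The vector $Y=(I-P)\zeta$ has the required properties. ∎

## Appendix II. Proof of Theorem 3

**Upper bound.** Put $X_i=U_i-\mu$ for $1\le i\le n$, and $X_i=0$ for all other integers. Thus $X\ge-\mu$. Splitting the session into busy periods gives $f=\sum_iy_i(X_i-\delta)$, where $y$ is a sum of disjointly supported ramps $(k,k-1,\dots,1)$ with $k\le n$. Let $Q$ be the sum of their squared heights, so that $\sum_iy_i\ge Q/2$.

Fix $\theta\in(0,1)$ with $\mu\theta<\delta$. Extend each ramp to the left into a tent that rises linearly from $0$ to $k$ in $\ell=\lceil\theta k\rceil$ steps. This adds mass $k(\ell-1)/2\le\theta k^2/2$. Let $\varphi\ge y$ be the pointwise maximum of the tents. Since $X\ge-\mu$,

$$
f\le\sum_i\varphi_iX_i-(\delta-\mu\theta)Q/2. \tag{11}
$$

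For a finitely supported sequence $\psi$, with Fourier transform $\hat\psi$, define

$$
\mathcal E(\psi)=\frac1{2\pi}\int_{-\pi}^\pi\Big(|t|+\frac1n\Big)|\hat\psi(t)|^2dt=\frac2\pi\sum_{u=1,3,5,\dots}\frac1{u^2}\sum_i(\psi_{i+u}-\psi_i)^2+\frac1n\sum_i\psi_i^2 .
$$

The equality follows from the Fourier series of $|t|$. The second expression shows that $\mathcal E(\varphi)$ is at most the sum of $\mathcal E$ over the tents.

A single tent $\psi$ has $\sum_i\psi_i\le k^2$, so $|\hat\psi|\le k^2$ and $\sum_i\psi_i^2/n\le k^2$. Its nonzero increments are $k/\ell$, repeated $\ell$ times, and $-1$, repeated $k$ times. Hence, for $0<t\le\pi$,

$$
2\sin(t/2)\,|\hat\psi(t)|\le\min\Big\{k,\frac{\pi k}{\ell t}\Big\}+\frac\pi t .
$$

In $\int_0^\pi t|\hat\psi|^2dt$, the ranges $t\le1/k$ and $t\ge1/\ell$ contribute $O(k^2)$. The middle range contributes at most

$$
\int_{1/k}^{1/\ell}(k+\pi/t)^2\big(1/t+O(1)\big)\,dt=k^2\ln(k/\ell)+O(k^2).
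$$

Therefore $\mathcal E(\varphi)\le GQ$, with $G=(\ln(1/\theta)+O(1))/\pi$.

Let $V=\frac1{2\pi}\int_{-\pi}^\pi|\hat X(t)|^2(|t|+1/n)^{-1}dt$. As the $X_i$ are uncorrelated, $\mathbb EV=n\sigma^2\ln(1+\pi n)/\pi$. By (11) and Cauchy–Schwarz,

$$
f\le\sqrt{GQV}-(\delta-\mu\theta)Q/2\le\frac{GV}{2(\delta-\mu\theta)} .
$$

Take expectations, and choose $\theta=\delta/(\mu\ln(1/\delta))$. This gives the upper bound.

**Lower bound.** Choose $c$ with $c\le\mu,\sigma\le1/c$. For small fixed $\delta$, set

$$
\rho=\lceil\ln(1/\delta)\rceil,\qquad m=\lfloor c^3/(4\delta\rho)\rfloor,\qquad\gamma=(\ln m)/\pi-4\ge1 .
$$

Consider the levels $j$ with $m^j\ge\ln^2n$ and $m^{j+1}\le n/\ln n$. As $n\to\infty$, there are $(1+o(1))\ln n/\ln m$ of them.

At level $j$, divide the positive integers into blocks of length $k=m^{j+1}$, each made of $m$ equal cells. Let $P_j$ be the orthogonal projection onto the sequences that are constant on cells and sum to zero on blocks. The $P_j$ are mutually orthogonal, and the diagonal entries of their sum are at most $\ln^{-2}n$.

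Put $\alpha_j=\delta\rho\sqrt k/(\sigma\gamma)$. Select at most one level, choosing level $j$ with probability $\rho/\alpha_j^2$. These probabilities sum to $o(1)$ as $n\to\infty$. At the selected level, activate the blocks in a uniformly random residue class modulo $\rho$.

For each active block, take an independent vector $\xi'$ from Lemma 2, with $q=m$ and $p_i=1/m$. Set $\xi=\alpha_j\xi_i'\sqrt{m/k}$ on the $i$th cell of that block. Set $\xi=0$ outside the active blocks. Then

$$
\mathbb E\xi=0,\qquad\operatorname{Cov}\xi\preceq\sum_jP_j\preceq I,\qquad|\xi_i|\le\frac{2\delta\rho m}{\sigma\gamma}\le\frac{c^2}2 .
$$

Thus (5) applies to the first $n$ coordinates.

Condition on the level and the residue class. Each active block has sum zero. By (4), the expected sum of $\sigma\xi_i$ from the start of cell $J$ to the end of the block is therefore at least $\sigma\alpha_j\gamma\sqrt k=\delta\rho k$. For $k\le t<\rho k$, the patient $t$ places after the start of the block has expected wait at least $\delta(\rho k-t)$. These bounds sum to at least $\delta(\rho-1)^2k^2/2$.

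The session contains at least $n/(\rho k)-2$ complete periods of this kind. Multiplying by the probability of the level, we find that each level contributes at least

$$
(1-o(1))\,\frac{n\sigma^2\gamma^2}{2\delta}\Big(1-\frac1\rho\Big)^2,
$$

uniformly in $j$. Summing over the levels,

$$
\liminf_{n\to\infty}\frac{Z(a)}{n\ln n}\ge\frac{\sigma^2}{2\delta}\cdot\frac{\gamma^2}{\ln m}\Big(1-\frac1\rho\Big)^2 .
$$

As $\delta\downarrow0$, we have $\rho\to\infty$ and $\ln m\sim\ln(1/\delta)$, which gives the lower bound. ∎

## References

Armony, M., R. Atar & H. Honnappa (2019). Asymptotically optimal appointment schedules. *Mathematics of Operations Research* 44.

Bailey, N. T. J. (1952). A study of queues and appointment systems in hospital out-patient departments, with special reference to waiting-times. *Journal of the Royal Statistical Society B* 14.

Begen, M. A. & M. Queyranne (2011). Appointment scheduling with discrete random durations. *Mathematics of Operations Research* 36.

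Bennett, G. (1977). Schur multipliers. *Duke Mathematical Journal* 44.

de Kemp, M. A., M. Mandjes & N. Olver (2021). Performance of the smallest-variance-first rule in appointment sequencing. *Operations Research* 69.

Denton, B. & D. Gupta (2003). A sequential bounding approach for optimal appointment scheduling. *IIE Transactions* 35.

Joffe, A. (1974). On a set of almost deterministic $k$-independent random variables. *Annals of Probability* 2.

Kingman, J. F. C. (1962). Some inequalities for the queue GI/G/1. *Biometrika* 49.

Kong, Q., C.-Y. Lee, C.-P. Teo & Z. Zheng (2013). Scheduling arrivals to a stochastic service delivery system using copositive cones. *Operations Research* 61. We follow the working paper version, which includes the section on sequencing.

Mak, H.-Y., Y. Rong & J. Zhang (2015). Appointment scheduling with limited distributional information. *Management Science* 61.

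Menshov, D. (1923). Sur les séries de fonctions orthogonales. *Fundamenta Mathematicae* 4.

Narayanan, S. (2018). Pairwise independent random walks can be slightly unbounded. arXiv:1807.04910v1.

Natarajan, K., C.-P. Teo & Z. Zheng (2011). Mixed 0-1 linear programs under objective uncertainty: a completely positive representation. *Operations Research* 59.

Padmanabhan, D., K. Natarajan & K. Murthy (2021). Exploiting partial correlations in distributionally robust optimization. *Mathematical Programming* 186.

Rademacher, H. (1922). Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Mathematische Annalen* 87.

Toyoizumi, H., J. G. Shanthikumar & R. W. Wolff (1997). Two extremal autocorrelated arrival processes. *Probability in the Engineering and Informational Sciences* 11.

Whitt, W. & W. You (2018). Using robust queueing to expose the impact of dependence in single-server queues. *Operations Research* 66.
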